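# Zero-norm regularized problems with gross errors: global barrier, optimal concave penalty and exact recovery by the proximal MM method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The equivalent surrogates of Zhang, Pan, Bi and Sun preserve the global minimizers of the zero-norm regularized $\ell_1$-loss problem, whereas their proximal majorization-minimization (MM) method only finds a critical point. We ask which of the two needs fewer observations to recover an $s$-sparse vector in $\mathbb R^p$ from Gaussian data with a fixed fraction of gross errors. The critical point can win by an unbounded factor. Below a constant multiple of $s\log(p/s)$ observations, the true vector is not a global minimizer for any concave penalty, even one tuned with knowledge of the truth. For vectors whose nonzero entries are spread over many scales we determine the exact constant. It is given by the area under a curve, of which the $\ell_1$-norm attains only the largest inscribed rectangle. For the same vectors, the proximal MM method terminates at the true vector with $o(s\log p)$ observations, and with $O(s+\log p)$ when the entries decay geometrically.

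**Keywords** Zero-norm regularized problems · Concave penalties · Proximal MM method · Exact recovery · Gross errors

**Mathematics Subject Classification** 90C26 · 62J07 · 62F35

## 1 Introduction

Let $x^*\in\mathbb R^p$ have $s$ nonzero entries, and suppose that we observe
$$b=Ax^*+\varpi. \tag{1}$$
Here $A\in\mathbb R^{n\times p}$ has independent $N(0,1)$ entries, and the noise $\varpi$ vanishes on a fraction $\alpha\in(0,1)$ of its coordinates and is arbitrary on the others. Write $f(x):=\frac1n\|Ax-b\|_1$ and $f_\mu(x):=f(x)+\frac\mu2\|x\|^2$ for a small $\mu\ge0$. We study the problem
$$\min_{x\in\mathbb R^p}\ \Theta_P(x):=f_\mu(x)+\sum_{j=1}^pP(|x_j|), \tag{2}$$
where $P$ belongs to the family $\mathscr P$ of nondecreasing concave functions $[0,\infty)\to[0,\infty)$ with $P(0)=0$. A jump at the origin is allowed, so (2) includes the penalty $\nu\|x\|_0$.

Zhang, Pan, Bi and Sun [23] proved that, for large $\rho$, the zero-norm problem has the same global minimizers as (2) with
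$$P(t)=\nu\min_{0\le w\le1}\{\phi(w)+\rho t(1-w)\}. \tag{3}$$
The function $\phi$ is convex on $[0,1]$ with minimum value $0$, $\phi(1)=1$ and $\beta:=\phi'_-(1)<\infty$. These surrogates include SCAD, MCP and the capped $\ell_1$-norm, and they are constant on $[\beta/\rho,\infty)$. The same work gives a proximal MM method that converges to a critical point. It reports nearly exact recovery in experiments, and asks when exact recovery holds.

The two halves of [23] thus concern two different estimators, and one would expect the critical point to be at best as good as the global minimizer. We ask whether this is so. *Can the proximal MM method recover $x^*$ from data on which global minimization fails, however the penalty is chosen?*

### 1.1 Existing related works

Exact recovery under a constant fraction of gross errors is known for $\ell_1$-methods [9, 12, 14], and their phase transitions were located in [4, 15, 24]. Xu, Li and Zheng [21] recently proved exact recovery for a hard thresholding method with the $\ell_1$-loss. All these guarantees need $n$ of order at least $s\log(p/s)$. The result of [23, Theorem 5] is an error bound, and its sample size condition allows only $O(n/s)$ corrupted observations.

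Concave penalties are usually regarded as an improvement on the $\ell_1$-norm. Without noise, they recover all $s$-sparse vectors whenever the $\ell_1$-norm does [6], although they can have a larger mean squared error under strong dense noise [25]. The theory of local solutions [2, 13, 22] gives conditions under which these are as good as the global or the oracle solution. To our knowledge, the best recovery threshold over all concave penalties under gross errors has not been determined, and no local solution has been shown to pass it.

Iterative methods are known to profit from unequal magnitudes in $x^*$. For noiseless reweighted $\ell_1$-minimization [1], a strict improvement of the $\ell_1$ threshold was proved in [10]. Thresholds depending on the magnitudes also occur for sequential detection [3] and for message passing [16]. We measure this effect by
$$r:=\max_{t>0}\ t^{-2}\sum_{j:\,|x_j^*|\le t}|x_j^*|^2\ \in[1,s], \tag{4}$$
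which is close to the reciprocal of the signal-to-interference ratio in [3]. Up to a factor of $4$, it is the largest number of magnitudes in one interval $(t/2,t]$. We call $x^*$ *spread* if $r=o(s)$.

### 1.2 The main contributions

The first contribution is a barrier for global minimizers that holds for every $x^*$ (Theorem 1). Suppose that the errors are large and that $n$ is below $\pi(1-\alpha)\alpha^{-2}s\log(p/s)$ by a fixed factor. Then $x^*$ solves (2) for no $P\in\mathscr P$, and it does not solve the sparsity constrained problem either. For the zero-norm penalty, no constant multiple of $s\log(p/s)$ suffices.

The second contribution is the exact threshold for spread vectors (Theorem 2). Some concave penalty recovers $x^*$ above $n=s\log(p/s)/J(\alpha)$, and none does below, where $J(\alpha)$ is the integral (8). This threshold is strictly better than that of the $\ell_1$-norm.

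The last contribution is an exact recovery theorem for the proximal MM method (Theorem 3). The method terminates at $x^*$ once $n$ exceeds a constant multiple of $s+r\log p$, whatever the sizes of the errors. This answers the recovery question of [23] for the identity covariance. It also shows that the method passes the barrier by an unbounded factor (Corollary 1).

## 2 Notation and preliminaries

Let $S$ and $\mathcal I$ be the supports of $x^*$ and $\varpi$, with $|\mathcal I|=\lfloor(1-\alpha)n\rfloor$. Both vectors are deterministic; by conditioning, they may also be random and independent of $A$. We keep $\alpha$ and $\phi$ fixed and let the other data depend on $n$. "W.h.p." means with probability tending to one as $n\to\infty$. Put
$$L:=\log(p/s),\qquad \theta_n:=sL/n,\qquad \bar\alpha:=\alpha\sqrt{2/\pi}.$$

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\circ$ for the entrywise product, and $|x|_{\rm nz}$ for the smallest nonzero magnitude in $x$. The vector $x_T$ agrees with $x$ on $T$ and vanishes elsewhere. The space of vectors supported in $S$ is $\mathbb R^S$, and $A_S$ consists of the columns of $A$ indexed by $S$. The letter $\xi$ denotes a standard normal variable. Section 3 uses the following assumptions.

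**Assumption 1** $s\to\infty$, $s/n\to0$, $p/s\to\infty$ and $\mu\|x^*\|\to0$.

**Assumption 2** The errors are gross: $|\varpi|_{\rm nz}/\|x^*\|\to\infty$.

### 2.1 The loss around the true vector

Let $\mathcal U:=\{u\in[-1,1]^n: u_i=-\mathrm{sign}(\varpi_i)\text{ for }i\in\mathcal I\}$ and
$$\ell(y):=\frac1n\max_{u\in\mathcal U}\langle u,y\rangle=\frac1n\sum_{i\notin\mathcal I}|y_i|-\frac1n\sum_{i\in\mathcal I}\mathrm{sign}(\varpi_i)y_i .$$
This function is sublinear and $n^{-1/2}$-Lipschitz. For $a>0$ we have $0\le|t-a|-a+t=2(t-a)_+\le t^2/(2a)$. Hence
$$\ell(Ah)\le f(x^*+h)-f(x^*)\le\ell(Ah)+\frac{\|Ah\|^2}{2n|\varpi|_{\rm nz}}. \tag{5}$$
Under Assumptions 1 and 2 it follows that, for any constant $C$,
$$f_\mu(x^*+Rh)-f_\mu(x^*)\le R\,[\ell(Ah)+o(1)] \tag{6}$$
uniformly over $\|h\|\le C$, $\|Ah\|\le C\sqrt n$ and $0<R\le C\|x^*\|$.

The three lemmas of this section are proved in Appendix A.

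**Lemma 1** *For each $\varepsilon\in(0,1)$ there is $\delta>0$ such that, if $s\le\delta n$, then w.h.p. $\|A_S\|\le2\sqrt n$ and the following hold for all nonzero $h\in\mathbb R^S$.*

*(i) $\big|\ell(Ah)-\bar\alpha\|h\|\big|\le\varepsilon\|h\|$.*

*(ii) There is $\tau\ge\bar\alpha$ such that $\big\|g_S-\tau h/\|h\|\big\|\le\varepsilon$ for every $g\in\partial f(x^*+h)$.*

### 2.2 The columns outside the support

For $c>0$ and $g\in\mathbb R^n$, define $u_c(g)\in\mathcal U$ by taking its $i$th entry, for $i\notin\mathcal I$, to be the projection of $g_i/c$ onto $[-1,1]$. If $g$ is standard Gaussian, the law of large numbers gives
$$\begin{aligned}\tfrac1n\langle u_c(g),g\rangle&\to\Psi(c):=\alpha\,\mathbb P(|\xi|\le c)/c,\\ \tfrac1n\|u_c(g)\|^2&\to V(c):=1-\alpha+\alpha\,\mathbb E\min(\xi^2/c^2,1).\end{aligned} \tag{7}$$
The ratio $V/\Psi^2$ is the worst-case variance of Huber's estimator [7].

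Set $\Psi(0):=\bar\alpha$ and $V(0):=1$. Both functions are continuous and strictly decreasing on $[0,\infty)$, with limits $0$ and $1-\alpha$. So the relation $\Lambda(\Psi(c)^2)=V(c)$ defines a continuous increasing function $\Lambda:[0,\bar\alpha^2]\to[1-\alpha,1]$. We put
$$J(\alpha):=\int_0^{\bar\alpha^2}\frac{da}{2\Lambda(a)}. \tag{8}$$

The next lemma limits how much the columns outside $S$ can reduce the loss.

**Lemma 2** *Under Assumption 1, for fixed $c,\eta>0$, w.h.p.*
$$\ell(Ah)\ge(\Psi(c)-\eta)\|h\|-(1+\eta)\sqrt{2V(c)L/n}\;\|h_{S^c}\|_1\qquad\forall h\in\mathbb R^p .$$

Conversely, these columns can imitate a prescribed vector. One selects those most correlated with it, a device also used in sparse regression codes [18].

**Lemma 3** *Let Assumption 1 hold, fix an integer $K\ge1$, and let $y\in\mathbb R^n\setminus\{0\}$ be a function of $A_S$. There is a vector $z$ supported in $S^c$, with $Ks$ equal nonzero entries, such that*
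$$\|z\|_1=\frac{\|y\|}{\sqrt{2L}},\qquad\|z\|=\frac{\|y\|}{\sqrt{2KsL}},\qquad Az=(1+o(1))\,y+\|z\|\,g .$$
*Here $g$ is a standard Gaussian vector, and $o(1)$ tends to zero in probability.*

## 3 Global minimizers

We shall use two elementary facts about $P\in\mathscr P$. By concavity,
$$P(t')\le P(t)+P'_+(t)\,t'\qquad\forall\, t>0,\ t'\ge0. \tag{9}$$
Moreover, if $x^*$ minimizes $\Theta_P$ and $\|A_S\|\le2\sqrt n$, then comparing $x^*$ with $x^*-x_T^*$ gives
$$\textstyle\sum_{j\in T}P(|x_j^*|)\le2\|x^*_T\|\qquad\forall\,T\subseteq S. \tag{10}$$

### 3.1 A barrier for every true vector

In the next theorem the exceptional event does not depend on $P$. The penalty may therefore be tuned with full knowledge of $A$, $x^*$ and $\varpi$.

**Theorem 1** *Under Assumptions 1 and 2, the following statements hold w.h.p.*

*(i) If $\liminf\theta_n>0$, then $x^*$ minimizes $\Theta_P$ for no $P\in\mathscr P$ that is constant on $[|x^*|_{\rm nz},\infty)$. This covers the zero-norm with any $\nu$, and every surrogate (3) with $\rho|x^*|_{\rm nz}\ge\beta$.*

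*(ii) If $\liminf\theta_n>\frac{\alpha^2}{\pi(1-\alpha)}$, then $x^*$ minimizes $\Theta_P$ for no $P\in\mathscr P$. Nor does it minimize $f_\mu$ subject to $\|x\|_0\le s$.*

**Proof** In case (i) put $\eta:=(1-\alpha)/4$. In case (ii) choose $\eta>0$ such that, for large $n$,
$$\bar\alpha\sqrt{(1-\alpha)/(2\theta_n)}\le1-\alpha-4\eta. \tag{11}$$
Apply Lemma 3 to $y=\mathrm{sign}(\varpi)$. We have $\ell(y)\to-(1-\alpha)$ and $\ell(g)\to\bar\alpha$. So w.h.p. $\|Az\|=O(\sqrt n)$ and
$$\frac{\|z\|_1}{\sqrt s}=\sqrt K\|z\|\le\sqrt{\frac{1-\alpha}{2\theta_n}},\qquad\ell(Az)\le-(1-\alpha)+\bar\alpha\|z\|+o(1). \tag{12}$$
Fix $K$ so large that $\bar\alpha\|z\|\le\eta$.

Suppose that $x^*$ minimizes $\Theta_P$, and define $w\in\mathbb R^S$ by $w_j:=P'_+(|x_j^*|)$. In case (i), $w=0$. In case (ii), move from $x^*$ along $d=-\mathrm{sign}(x^*)\circ w$. The penalty decreases at a rate of at least $\|w\|^2$, and the ridge term does not increase to first order. By (5), optimality forces $\|w\|^2\le\ell(Ad)$, and so $\|w\|\le\bar\alpha+o(1)$ by Lemma 1 (i). In both cases,
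$$\|w\|\,\|z\|_1/\sqrt s\le1-\alpha-4\eta+o(1).$$

Average (9) over $t=|x_j^*|$, $j\in S$, and use (10) with $T=S$. This gives
$$P(t')\le2\|x^*\|/s+\|w\|\,t'/\sqrt s\qquad\forall t'\ge0 .$$
Take $R:=K\|x^*\|/\eta$. Since $z$ has $Ks$ nonzero entries, all outside $S$, (6) and (12) yield
$$\Theta_P(x^*+Rz)-\Theta_P(x^*)\le R\,[-3\eta+o(1)]+2K\|x^*\|=R\,[-\eta+o(1)]<0 .$$
This is a contradiction.

For the constrained problem take $K=1$, so that $z$ is $s$-sparse. Then $\ell(Az)\le-4\eta+o(1)$ by (11) and (12). With $R:=\|x^*\|/\eta$, we obtain from (6) that
$$f_\mu(Rz)\le f_\mu(x^*+Rz)+2\|x^*\|\le f_\mu(x^*)-(2-o(1))\|x^*\|.\qquad\square$$

### 3.2 The optimal concave penalty

**Theorem 2** *Let Assumption 1 hold and let $r=o(s)$.*

*(i) If $\limsup\theta_n<J(\alpha)$, there is a piecewise linear $P\in\mathscr P$ such that w.h.p. $x^*$ is the unique minimizer of $\Theta_P$. This penalty has a bounded number of pieces and does not depend on $A$ or $\varpi$.*

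*(ii) If $\liminf\theta_n>J(\alpha)$ and Assumption 2 holds, then w.h.p. $x^*$ minimizes $\Theta_P$ for no $P\in\mathscr P$.*

**Proof** **(i)** Fix $\theta$ with $\limsup\theta_n<\theta<J(\alpha)$. Choose $0=a_0<a_1<\dots<a_K<\bar\alpha^2$ such that
$$J_0:=\sum_{l=1}^K\frac{a_l-a_{l-1}}{2\Lambda(a_l)}>\theta .$$
Put $\kappa:=\theta/J_0<1$. For a small $\eta\in(0,1)$, define
$$q_l:=\frac{a_l-a_{l-1}}{2\Lambda(a_l)J_0},\qquad\lambda_l:=(1+\eta)\sqrt{2\theta\Lambda(a_l)/s}.$$
The $q_l$ sum to one, and $\lambda_1<\dots<\lambda_K\le C_0/\sqrt s$ with $C_0:=2\sqrt{2\theta}$. Also
$$\textstyle\sum_{i\le l}q_is\lambda_i^2=(1+\eta)^2\kappa a_l. \tag{13}$$

Let $y_0:=\infty$ and $y_K:=0$. For $0<l<K$, let $2y_l$ be the $\lceil(q_1+\dots+q_l)s\rceil$th largest magnitude in $x^*$. Let $P$ be continuous, with $P(0)=0$ and slope $\lambda_l$ on $(y_l,y_{l-1})$. Then $P\in\mathscr P$. By (4), at most $r=o(s)$ nonzero entries share a magnitude. Hence
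$$\#\{j\in S:\ y_l<|x_j^*|/2\le y_{l-1}\}=q_ls+o(s). \tag{14}$$
Since $L/n\le\theta/s$ for large $n$, (5) and Lemma 2 show that w.h.p., for all $h$ and $l$,
$$f_\mu(x^*+h)-f_\mu(x^*)\ge(\sqrt{a_l}-\eta-o(1))\|h\|-\lambda_l\|h_{S^c}\|_1. \tag{15}$$

Given $h\ne0$, put $t:=\|h\|/\sqrt{\eta s}$ and choose $l$ with $y_l<t\le y_{l-1}$. The set $B:=\{j:|h_j|>t\}$ satisfies
$$\lambda_K\|h_B\|_1\le\lambda_K\|h\|^2/t\le C_0\sqrt\eta\,\|h\| .$$
The slope of $P$ on $[0,t]$ is at least $\lambda_l$. Therefore
$$\textstyle\sum_{j\notin S}P(|h_j|)\ge\lambda_l\|h_{S^c}\|_1-\lambda_K\|h_{B\setminus S}\|_1 .$$

It remains to bound the decreases $P(|x_j^*|)-P(|x_j^*+h_j|)$ for $j\in S$. Each is at most $\lambda_K\min(|x_j^*|,|h_j|)$. We distinguish three groups of indices.

- Those in $B$ contribute at most $\lambda_K\|h_{B\cap S}\|_1$.
- Those with $|x_j^*|\le2t$ contribute at most $\lambda_K\sqrt s\cdot2t\sqrt r=o(\|h\|)$, by (4) and the Cauchy–Schwarz inequality.
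- For the others, $|x_j^*+h_j|\ge|x_j^*|/2>y_l$, so the decrease is at most $P'_-(|x_j^*|/2)|h_j|$. By (13) and (14), they contribute at most $[(1+\eta)\sqrt{\kappa a_l}+o(1)]\|h\|$.

Combining these estimates with (15), we get, uniformly in $h$,
$$\Theta_P(x^*+h)-\Theta_P(x^*)\ge\Big[\sqrt{a_l}\,\big(1-(1+\eta)\sqrt\kappa\big)-\eta-C_0\sqrt\eta-o(1)\Big]\|h\| .$$
As $a_l\ge a_1>0$ and $\kappa<1$, the bracket is positive when $\eta$ is small and $n$ is large.

**(ii)** Fix $\theta$ with $J(\alpha)<\theta<\liminf\theta_n$. We show that the slopes of a successful penalty would solve an infeasible system.

*Step 1: the system.* For $\omega\in[0,\infty]^K$, put $a_m:=\frac{2\theta}K\sum_{l<m}\omega_l^2$. With the convention $0\cdot\infty=0$, consider the inequalities
$$\sqrt{a_m}\le\Psi(c)+c\sqrt{V(c)}\,\big(\omega_{m+1}-\sqrt{V(c)}\big)+\eta,\qquad1\le m\le K-1. \tag{16}$$
We claim that, for large $K$, no $\omega$ satisfies (16) with $\eta=0$ for all $c\ge0$.

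Suppose that one does. Taking $c=0$ gives $a_m\le\bar\alpha^2$. If $a_m>0$, every $c>0$ with $\Psi(c)^2\le a_m$ gives $\omega_{m+1}^2\ge V(c)$. If $a_m=0$, dividing by $c$ and letting $c\to\infty$ gives $\omega_{m+1}^2\ge1-\alpha$. In either case $\omega_{m+1}^2\ge\Lambda(a_m)$, and thus
$$a_{m+2}\ge a_{m+1}+\tfrac{2\theta}K\Lambda(a_m),\qquad1\le m\le K-3 .$$
Define $\tilde a_m$ by the same recursion with equality, starting from $\tilde a_1=\tilde a_2=0$. Since $\Lambda$ is increasing, induction gives $\tilde a_m\le a_m\le\bar\alpha^2$. Furthermore $\tilde a_{m+2}-\tilde a_m\le4\theta/K$, and $\Lambda$ is uniformly continuous and bounded away from zero. Consequently
$$J(\alpha)\ge\sum_{m=1}^{K-3}\int_{\tilde a_{m+1}}^{\tilde a_{m+2}}\frac{da}{2\Lambda(a)}\ge\frac\theta K\sum_{m=1}^{K-3}\frac{\Lambda(\tilde a_m)}{\Lambda(\tilde a_{m+2})} .$$
The right side tends to $\theta>J(\alpha)$ as $K\to\infty$, which proves the claim.

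Fix such a $K$. For each pair $(c,\eta)$, the system (16) defines a closed subset of the compact space $[0,\infty]^K$. Hence there are $\eta>0$ and a finite set $\mathcal C\subset[0,\infty)$ such that no $\omega$ satisfies (16) for all $c\in\mathcal C$.

*Step 2: trial directions.* Let $s_0:=\lfloor s/K\rfloor$. Order $S$ by decreasing magnitude, and let $S_1,\dots,S_K$ be the first $K$ consecutive blocks of size $s_0$. The vectors $d^l:=-s_0^{-1/2}\mathrm{sign}(x^*_{S_l})$ are orthonormal. Let $\mathcal D$ be the unit sphere of their span.

We claim that there is an integer $K'$ for which the following holds w.h.p. For all $d\in\mathcal D$ and $c\in\mathcal C$, some $z$ supported in $S^c$ satisfies $\|z\|=O(1)$, $\|Az\|=O(\sqrt n)$ and
$$\|z\|_0\le K's,\qquad\|z\|_1=c\sqrt{\frac{nV(c)}{2L}},\qquad\ell(A(d+z))\le\Psi(c)-cV(c)+\frac\eta2. \tag{17}$$

For $c=0$, take $z=0$ and use Lemma 1 (i). For $c>0$, since $\|A_S\|\le2\sqrt n$, it suffices to treat each $d$ in a finite $\eta/8$-net of $\mathcal D$, with $\eta/4$ in place of $\eta/2$. Let $u:=u_c(Ad)$. For $i\notin\mathcal I$, the entry $(Ad-cu)_i$ either vanishes or has sign $u_i$. So by (7),
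$$\ell(Ad-cu)=\tfrac1n\langle u,Ad-cu\rangle\to\Psi(c)-cV(c).$$
Apply Lemma 3, with $K'$ in place of $K$, to $y:=-c\sqrt{nV(c)}\,u/\|u\|=-(1+o(1))cu$. Since $\|z\|\le c/\sqrt{2K'\theta}$, a large $K'$ gives (17).

*Step 3: the slopes solve the system.* Suppose that $x^*$ minimizes $\Theta_P$. Let $t_l$ be the smallest magnitude in $S_l$, and put
$$w_l:=P'_+(t_l),\qquad\omega_l:=w_l\sqrt{n/(2L)} .$$
Fix $m\le K-1$ and $c\in\mathcal C$. Let $d\in\mathcal D$ be the normalization of $\sum_{l<m}w_ld^{l+1}$, or $d:=d^1$ if this sum vanishes. Take $z$ from (17) and $R:=\sqrt{s_0}\,t_m\le\|x^*\|$. We compare $x^*$ with $x^*+R(d+z)$.

The vector $Rd$ is supported in $S_1\cup\dots\cup S_m$, and its entries have magnitude at most $t_m$. So it moves entries of $x^*$ toward zero without crossing zero. The entries in $S_{l+1}$ have magnitude at most $t_l$, and the slope of $P$ on $[0,t_l]$ is at least $w_l$. Hence, for large $n$, the penalty on $S$ decreases by at least
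$$R\Big(s_0\sum_{l<m}w_l^2\Big)^{1/2}\ge R\sqrt{a_m}.$$
By (10) and (4), $s_0P(t_{m+1})\le2\|x^*_{S_{m+1}}\|\le2\sqrt r\,t_m=o(R)$. So by (9), the penalty on $S^c$ is at most
$$K'sP(t_{m+1})+Rw_{m+1}\|z\|_1=R\,\big[c\sqrt{V(c)}\,\omega_{m+1}+o(1)\big].$$
Finally, by (6) and (17), $f_\mu$ increases by at most $R[\Psi(c)-cV(c)+\eta/2+o(1)]$.

The total change is nonnegative, and the $o(1)$ terms do not depend on $P$. Thus $\omega$ satisfies (16) for all $c\in\mathcal C$, contradicting Step 1. $\square$

**Remark 1** **(a)** The known threshold of the $\ell_1$-norm [4, 15, 24] takes, in this regime, the form $\theta_n=J_1(\alpha):=\max_a a/(2\Lambda(a))$. This is the area of the largest rectangle under the graph of $1/(2\Lambda)$, while $J(\alpha)$ is the whole area. In particular $J>J_1$. A similar gain from using many scales occurs in power allocation for superposition codes [8].

**(b)** The knots of the penalty in part (i) are set from quantiles of the magnitudes of $x^*$. Part (i) serves to show that part (ii) is sharp, and is not a practical tuning rule.

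## 4 Proximal MM method

We consider [23, Algorithm 1] with exactly solved subproblems, and with the same $\lambda=\rho\nu$ in the starting problem and in the later ones. The function $\phi$ is now strongly convex with $\phi(0)=0$. The weight function is $v(t):=1-w(t)$, where $w(t)$ attains the minimum in (3). We only use that
$$0\le v\le1,\qquad v(0)=1,\qquad v(t)=0\ \text{ for }t\ge\beta/\rho .$$

**Algorithm 1** Set $x^{-1}:=0$, $\mu_{-1}:=0$, and $\mu_k:=\mu$ for $k\ge0$. For $k=-1,0,1,\dots$, do the following.

1. Put $v^k_j:=v(|x_j^k|)$ and $B_k:=\gamma_{1,k}I+\gamma_{2,k}A^{\mathbb T}A$, where $0<\gamma_{1,k}\le\gamma_1$ and $0\le\gamma_{2,k}\le\gamma_2$.
2. Compute
$$x^{k+1}:=\mathop{\arg\min}_{x\in\mathbb R^p}\Big\{f(x)+\lambda\langle v^k,|x|\rangle+\frac{\mu_k}2\|x\|^2+\frac12\langle x-x^k,B_k(x-x^k)\rangle\Big\}. \tag{18}$$

The step $k=-1$ is the $\ell_1$-regularized starting problem of [23]. All parameters are chosen independently of $A$.

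### 4.1 Exact recovery in finitely many steps

Let $N:=\min\{\log(e\|x^*\|/|x^*|_{\rm nz}),\ s\log(es)\}$.

**Theorem 3** *For each $\eta\in(0,1)$ there is $\delta=\delta(\alpha,\eta)>0$ with the following property. Suppose that $p\to\infty$, that*
$$s\le\delta n,\qquad\rho|x^*|_{\rm nz}\ge\beta/\delta,\qquad(\mu+\gamma_1+n\gamma_2)\|x^*\|\le\delta,$$
*and that*
$$(1+\eta)\sqrt{\frac{2\log(pN)}n}\le\lambda\le(1-\eta)\frac{\bar\alpha}{\sqrt r}. \tag{19}$$
*Then w.h.p. every iterate is supported in $S$, and $x^k=x^*$ for all $k\ge4N/\eta$.*

The lower end of (19) is essentially the usual penalty level for the $\ell_1$-loss [20]. The proof applies the primal-dual witness technique [19] to the whole trajectory.

**Proof** We work on the event of Lemma 1 with $\varepsilon:=\bar\alpha\eta^2/64$, which depends only on $A_S$. Put $C_1:=1+6/\bar\alpha$, and decrease $\delta$ so that $2C_1^2\delta\le1$ and $8C_1\delta\le\varepsilon$. In Steps 1 and 2, $x^k$ denotes the sequence obtained by restricting (18) to $\mathbb R^S$.

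*Step 1: boundedness.* We show by induction that $\|x^k\|\le C_1\|x^*\|$. Compare $x^{k+1}$ with $0$ in (18), and use (5) and Lemma 1 (i). This gives
$$\tfrac{\bar\alpha}2\|x^{k+1}-x^*\|\le f(x^{k+1})-f(x^*)\le2\|x^*\|+2(\gamma_1+n\gamma_2)\|x^k\|^2\le3\|x^*\| ,$$
which closes the induction. It follows that
$$\big\|\mu_kx^{k+1}+[B_k(x^{k+1}-x^k)]_S\big\|\le8C_1\delta\le\varepsilon. \tag{20}$$

*Step 2: contraction.* Let $U_k:=\{j\in S:v_j^k>0\}$ and $m_k:=\|x^*_{U_k}\|$. Write $h:=x^{k+1}-x^*$. If $h=0$, then $m_{k+1}=0$ because $\rho|x^*|_{\rm nz}\ge\beta$.

Suppose that $h\ne0$. The optimality condition, (20) and Lemma 1 (ii) give $\zeta\in\mathbb R^S$ with $\zeta_j\in\partial|\cdot|(x_j^{k+1})$ and
$$h+\sigma\,v^k\circ\zeta=\Delta,\qquad\|\Delta\|\le\frac{\eta^2}{32}\|h\|,\qquad\sigma:=\frac{\lambda\|h\|}\tau\le\frac{(1-\eta)\|h\|}{\sqrt r}.$$
Thus $x_j^{k+1}$ is the soft thresholding of $x_j^*+\Delta_j$ at level $\sigma v_j^k$. Since soft thresholding is nonexpansive,
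$$|h_j|\le\min(|x_j^*|,\sigma v_j^k)+|\Delta_j|\qquad\forall j\in S. \tag{21}$$
In particular,
$$(1-\eta^2/32)\|h\|\le m_k. \tag{22}$$

Put $t:=(1-\eta/2)\|h\|/\sqrt r$, and note that $\sigma\le(1-\eta/2)t$. By (4), the entries of $x^*$ of magnitude at most $t$ have joint norm at most $(1-\eta/2)\|h\|$. Now let $j\in U_{k+1}$ with $|x_j^*|>t$. Then $|x_j^{k+1}|<\beta/\rho\le\delta|x_j^*|\le\frac\eta4|x_j^*|$, and (21) gives
$$(1-\eta/4)|x_j^*|\le|h_j|\le(1-\eta/2)|x_j^*|+|\Delta_j| .$$
So $|x_j^*|\le4|\Delta_j|/\eta$ for these $j$. Adding the two groups and using (22), we obtain
$$m_{k+1}\le\Big(1-\frac\eta2+\frac\eta8\Big)\|h\|\le\Big(1-\frac\eta4\Big)m_k .$$

Every nonzero $m_k$ lies in $[|x^*|_{\rm nz},\|x^*\|]$, and also in one of the $s$ intervals $[|x_j^*|,\sqrt s\,|x_j^*|]$, $j\in S$. Hence at most $4N/\eta$ of the numbers $m_{-1},m_0,\dots$ are nonzero. By (22), $m_k=0$ implies $x^{k+1}=x^*$. So the restricted sequence equals $x^*$ for all $k\ge4N/\eta$.

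*Step 3: the restriction is inactive.* Let $\chi^k\in\partial\|\cdot\|_1(Ax^{k+1}-b)$ be the subgradient of least norm that certifies optimality in the restricted problem. Put
$$u^k:=\chi^k/n+\gamma_{2,k}A(x^{k+1}-x^k).$$
These vectors are functions of $A_S$, and $\|u^k\|\le(1+4C_1\delta)/\sqrt n\le(1+\eta)/\sqrt n$. They stop changing once $x^k=x^{k+1}=x^*$, so at most $4N/\eta+2$ of them are distinct.

For $j\notin S$ we have $v_j^k=1$. Hence $x^{k+1}$ solves the unrestricted problem (18) provided that $|(A^{\mathbb T}u^k)_j|\le\lambda$ for all $j\notin S$. Given $A_S$, each such entry is a centered normal variable with variance $\|u^k\|^2$. By (19), the probability that some inequality fails is at most
$$p\,(4N/\eta+2)\;\mathbb P\big(|\xi|>\sqrt{2\log(pN)}\big)\to0 .$$
Each problem (18) is strongly convex. By induction, the restricted and unrestricted sequences therefore coincide w.h.p. $\square$

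### 4.2 Separation from the global minimizers

**Corollary 1** *Let Assumptions 1 and 2 hold, and suppose that*
$$r\log p=o(n),\qquad n=o\big(s\log(p/s)\big).$$
*Run Algorithm 1 with $\lambda=3\sqrt{(\log p)/n}$, $\rho|x^*|_{\rm nz}\to\infty$ and $(\gamma_1+n\gamma_2)\|x^*\|\to0$. Then w.h.p. it reaches $x^*$ in finitely many steps and stays there. Yet w.h.p. $x^*$ minimizes $\Theta_P$ for no $P\in\mathscr P$, and it does not minimize $f_\mu$ subject to $\|x\|_0\le s$.*

**Proof** Since $\log(pN)\le(2+o(1))\log p$ and $\lambda\sqrt r\to0$, condition (19) holds with $\eta=1/3$ for large $n$. So Theorem 3 applies. Since $\theta_n\to\infty$, so does Theorem 1 (ii). $\square$

**Remark 2** **(a)** Such sample sizes exist for every spread vector when $p\ge s^{1+c}$ for some fixed $c>0$. For the magnitudes $2^{-j}$, $j=1,\dots,s$, we have $r<4/3$, so Theorem 3 needs only $O(s+\log p)$ observations. An exponential range of magnitudes is not necessary. For the magnitudes $s^{-j/s}$ we have $r=O(s/\log s)$, so $O(s)$ observations suffice when $p$ is polynomial in $s$. In both examples the threshold for global minimization is $s\log(p/s)/J(\alpha)$.

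**(b)** The proofs show where the gap comes from. To keep the columns outside $S$ from fitting the gross errors, a penalty needs a slope of order $\sqrt{L/n}$ at large arguments. Concavity then imposes at least this slope on all $s$ true entries, and the loss can balance them only if $sL/n$ is bounded. The majorization in (18) treats the coordinates differently. It keeps the slope $\lambda$ at all arguments on those not yet selected, and has slope zero on those already found.

## 5 Numerical values of the thresholds

Suppose that $\log s=o(\log p)$, so that $L\sim\log p$. Table 1 gives rounded values of $n/(s\log p)$ at the thresholds above.

The table also covers independent centered Gaussian nonzero entries, for which in probability
$$r/s\to\max_{t>0}t^{-2}\,\mathbb E\big[\xi^2\mathbb I_{\{|\xi|\le t\}}\big]\approx0.214 .$$
Indeed, after scaling to unit variance, the expression in (4) divided by $s$ converges uniformly on compact subsets of $(0,\infty)$. It is small for small or large $t$, since the expression is bounded both by $\#\{j\in S:|x_j^*|\le t\}$ and by $\|x^*\|^2/t^2$. Also $N=O(\log s)$ w.h.p. So the interval (19) is nonempty for some $\eta$ once $n/(s\log p)$ exceeds approximately $0.214\pi/\alpha^2$.

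**Table 1** Values of $n/(s\log p)$ for exact recovery under gross errors

| Estimator | True vector | Status | $\alpha=0.3$ | $0.5$ | $0.7$ | $0.9$ |
|---|---|---|---|---|---|---|
| $\ell_1$-norm | any | exact (known) | 34.2 | 11.9 | 5.64 | 2.98 |
| Best concave penalty | spread | exact | 28.0 | 8.29 | 3.23 | 1.20 |
| Best concave penalty | any | necessary | 24.4 | 6.28 | 1.92 | 0.39 |
| Algorithm 1 | Gaussian entries | sufficient | 7.47 | 2.69 | 1.37 | 0.83 |
| Algorithm 1 | spread | sufficient | $o(1)$ | $o(1)$ | $o(1)$ | $o(1)$ |

Thus, even for Gaussian entries, the method needs fewer observations than global minimization with any concave penalty once at least 22% of them are corrupted. The experiments of [23, Section 5.3.3] use Gaussian entries, $\alpha=0.7$ and $n=\lfloor2s\log p\rfloor$. The recovery seen there is consistent with the constant $1.37$, although the value $\rho=2$ used there is outside the range of Theorem 3.

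## 6 Conclusions

Under gross errors, the limit of the proximal MM method can be a better estimator than the global minimizer of the model it is designed to solve. Global minimization needs order $s\log(p/s)$ observations with every concave penalty, and for spread vectors the exact constant is $1/J(\alpha)$. The method needs only order $s+r\log p$.

Our results assume a standard Gaussian matrix, errors independent of it, and exactly solved subproblems. Theorem 3 is a sufficient condition, and we do not claim that its constant is optimal. The best concave penalty for vectors that are not spread, and the extension to correlated designs, remain open.

## Appendix A: Proofs of Lemmas 1–3

**Proof of Lemma 1** The bound on $\|A_S\|$ follows from $\mathbb E\|A_S\|\le\sqrt n+\sqrt s$ and Gaussian concentration. For $h\in\mathbb R^S$, the mean of $f(x^*+h)-f(x^*)$ is $F(\|h\|)$, where
$$F(R):=\frac1n\sum_{i=1}^n\big(\mathbb E|R\xi-\varpi_i|-|\varpi_i|\big),\qquad F'(R)=\sqrt{\frac2\pi}\;\frac1n\sum_{i=1}^ne^{-\varpi_i^2/(2R^2)} .$$
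Thus $\bar\alpha\le F'\le1$ and $0\le F''(R)\le1/R$. The Hessian of $F(\|\cdot\|)$ at $h\neq0$ therefore has norm at most $1/\|h\|$.

For a unit vector $d\in\mathbb R^S$, let $H_R(d):=[f(x^*+Rd)-f(x^*)]/R$. Extend this to $R\in\{0,\infty\}$ by taking limits, so that $H_0(d)=\ell(Ad)$. Each $H_R(d)$ is an average of $1$-Lipschitz functions of the $(Ad)_i$ that vanish at zero. Symmetrization and the contraction principle [11, Lemma 6.3 and Theorem 4.12] give
$$\mathbb E\sup_d|H_R(d)-F(R)/R|\le4\sqrt{s/n}.$$
The supremum is an $n^{-1/2}$-Lipschitz function of $A_S$, so it concentrates around its mean.

By convexity, $H_R(d)$ and $F(R)/R$ are nondecreasing in $R$. The latter is continuous with values in $[0,1]$. Choose a grid of $O(\varepsilon^{-2})$ values of $R$, including $0$ and $\infty$, such that $F(R)/R$ increases by at most $\varepsilon^2/32$ between neighbors. For small $\delta$, monotonicity and a union bound over the grid give, w.h.p.,
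$$|H_R(d)-F(R)/R|\le\varepsilon^2/16\qquad\text{for all }R\text{ and }d .$$
Taking $R=0$ proves (i), since $F'(0+)\to\bar\alpha$.

For (ii), put $\tau:=F'(\|h\|)$ and $t:=\varepsilon\|h\|/4$. For every unit $d\in\mathbb R^S$, convexity and Taylor's formula give
$$t\langle g,d\rangle\le f(x^*+h+td)-f(x^*+h)\le t\tau\frac{\langle h,d\rangle}{\|h\|}+\frac{t^2}{\|h\|}+\frac{3\varepsilon^2}{16}\|h\| .$$
Dividing by $t$ yields $\langle g_S-\tau h/\|h\|,d\rangle\le\varepsilon$. $\square$

**Proof of Lemma 2** We use Gordon's inequality [5] in the form given in [17]. For compact sets $D\subset\mathbb R^p$ and $\mathcal U\subset\mathbb R^n$, a continuous function $\Pi$ and $t\in\mathbb R$,
$$\mathbb P\Big(\min_{h\in D}\max_{u\in\mathcal U}\big[\langle u,Ah\rangle+\Pi(h)\big]<t\Big)\le2\,\mathbb P\Big(\min_{h\in D}\max_{u\in\mathcal U}\big[\|h\|\langle g,u\rangle+\|u\|\langle g',h\rangle+\Pi(h)\big]\le t\Big),$$
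where $g$ and $g'$ are independent standard Gaussian vectors.

Let $D$ be the unit sphere, $\Pi(h):=(1+\eta)\sqrt{2nV(c)L}\,\|h_{S^c}\|_1$ and $t:=n(\Psi(c)-\eta)$. For $h\in D$,
$$|\langle g',h\rangle|\le\sqrt{2L}\,\|h_{S^c}\|_1+Z,\qquad Z^2:=\|g'_S\|^2+\sum_{j\notin S}\big(|g'_j|-\sqrt{2L}\big)_+^2 .$$
Here $\mathbb EZ^2\le s+pe^{-L}=2s=o(n)$. Choose $u=u_c(g)$. By (7), w.h.p. $\|u\|\le(1+\eta)\sqrt{nV(c)}$, and the min-max on the right is at least $n(\Psi(c)-o(1))>t$. The lemma follows by homogeneity. $\square$

**Proof of Lemma 3** Condition on $A_S$, and put $k:=Ks$ and $\hat y:=y/\|y\|$. The variables $\zeta_j:=(A^{\mathbb T}\hat y)_j$, $j\notin S$, are independent and standard normal. Let $T$ index the $k$ largest, and let $\bar\zeta$ be their mean.

We have $\bar\zeta\le\sqrt{2L}+k^{-1}\sum_j(\zeta_j-\sqrt{2L})_+$, and the last term has mean at most $pe^{-L}/k\le1$. On the other hand, for fixed $\eta\in(0,1)$, the number of $\zeta_j$ above $(1-\eta)\sqrt{2L}$ is binomial, and its mean divided by $k$ tends to infinity. Hence $\bar\zeta/\sqrt{2L}\to1$ in probability.

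Set $z_j:=\|y\|/(k\sqrt{2L})$ for $j\in T$, and $z_j:=0$ otherwise. The components of the columns orthogonal to $\hat y$ are independent of the $\zeta_j$. Therefore
$$Az=\frac{\bar\zeta}{\sqrt{2L}}\,y+\|z\|\,g^\perp,$$
where $g^\perp$ is standard Gaussian in $\hat y^\perp$. Put $g:=g^\perp+\xi\hat y$ with an independent $\xi$. This changes the coefficient of $y$ by $-\xi/\sqrt{2kL}$, which tends to zero in probability. $\square$
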